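# A primal–dual prediction–correction algorithm with a nearly optimal number of projections onto each constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study saddle point problems with a bilinear coupling and a least squares term. The matrices are known, and the variables range over $K$ convex sets that lie in balls of known radii and are accessible only through Euclidean projections. To the $i$-th set we attach an explicit spectral index $\kappa_i$, determined by the matrices, the radii and the accuracy $\varepsilon$. We construct a deterministic prediction–correction algorithm that reaches duality gap $\varepsilon$ with $\mathcal O(\kappa_iL^2)$ projections onto the $i$-th set, for all $i$ at once, where $L$ is logarithmic in the size of the data and in $1/\varepsilon$. We also prove that order $\kappa_i$ projections are necessary in the worst case, even for a randomized method that is given all the other sets explicitly. Both bounds hold for every pair of matrices and in every dimension, with constants polynomial in $K$. Up to these factors, each set therefore costs what it would cost if all the others were free. Only projections are counted: the correction step solves a convex program exactly.

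**Keywords** Saddle point problem · Prediction–correction algorithm · Projection method · Oracle complexity · Sliding · Lower bound

## 1 Introduction

Our subject is the saddle point problem

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2, \tag{1.1}$$

with $A\in\mathbb R^{n\times m}$, $B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\nu>0$. We allow $\mathcal X$ and $\mathcal Y$ to be Cartesian products, and write $\Omega:=\mathcal X\times\mathcal Y=\Omega_1\times\dots\times\Omega_K$ with $K\ge2$. Each $\Omega_i\subset\mathbb R^{n_i}$ is nonempty, closed, convex and contained in a ball of known radius about the origin. After rescaling the blocks of $A$ and $B$, we take every radius to be one.

The primal–dual method of Chambolle and Pock [4] and its corrected versions [3,11] solve a constrained least squares problem at each iteration. He, Desai and Wang [12] unified the corrected versions and pointed out a variant whose prediction consists of just two projections, one onto $\mathcal X$ and one onto $\mathcal Y$. They also noted that such methods are very sensitive to the step sizes. The two projections can have very different costs, however: one may clip coordinates while the other diagonalizes a matrix. This raises two questions. For given $A$ and $B$, how many projections onto each set are needed? And does economizing on one set force more projections onto another?

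Three lines of work give partial answers.

* *Bounds in terms of norms.* The rate $\|A\|/t+\nu\|B\|^2/t^2$ after $t$ iterations [5] is optimal in the worst case over matrices of given norms [21]. Sliding methods [15,16] call different oracles with different frequencies, and separate counts for saddle point problems are studied in [14,20]. These bounds are stated through smoothness and convexity constants and extreme singular values.
* *Bounds in terms of whole spectra.* Such bounds are classical for conjugate gradients [1]. They have been developed for gradient evaluations [18], and for matrix–vector products in games whose composite terms are known explicitly [13]. They do not count projections onto unknown sets.
* *Bounds in terms of dimensions.* Cutting-plane methods can adapt to the dimension actually encountered [10] and can be merged with the subgradient method [23]. For a sum of convex functions, their total number of oracle calls can be made nearly linear in the sum of the dimensions of the summands [7].

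We answer both questions for every pair $(A,B)$, up to logarithmic factors and powers of $K$. To describe the answer when $K=2$, let $\lambda_r$ denote the $r$-th largest eigenvalue, put $C:=\nu B^\top B+\varepsilon I$, and define

$$\kappa_{\mathcal X}:=\max\Big\{r\le m:\ r^2\le1+\frac{\lambda_r(A^\top C^{-1}A)}{\varepsilon}\Big\},\qquad
\kappa_{\mathcal Y}:=\max\Big\{r\le n:\ r^2\le\frac{\lambda_r(C+AA^\top/\varepsilon)}{\lambda_{n+1-r}(C)}\Big\}. \tag{1.2}$$

Up to a squared logarithm, one deterministic algorithm attains duality gap $\varepsilon$ with $\kappa_{\mathcal X}$ projections onto $\mathcal X$ and $\kappa_{\mathcal Y}$ projections onto $\mathcal Y$ (Theorem 4.2). In the worst case over the sets, no randomized method needs fewer than a constant fraction of either number, however often it projects onto the other set (Theorem 5.1).

For example, let $\nu=1$, $m=n\ge2/\varepsilon$ and $A=B=\operatorname{diag}(j^{-1/2})$. The bounds based on norms give order $\varepsilon^{-1}$ for both sets, whereas (1.2) gives $\kappa_{\mathcal X}\asymp\varepsilon^{-1/2}$ and $\kappa_{\mathcal Y}\asymp\varepsilon^{-2/3}$. Reversing the diagonal of $B$ changes no singular value, yet raises $\kappa_{\mathcal X}$ to order $\varepsilon^{-2/3}$. Thus the two counts can differ, and the separate spectra of $A$ and $B$ do not determine them.

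Our algorithm has no inner loop for the cheaper set. Each set keeps its own cutting planes and its own ellipsoid, and only the centers of the ellipsoids are coupled. The difficulty is that a cut obtained from a single set has a large normal, without the cancellation that occurs when all the sets are treated together. We overcome it by showing that the center moves slowly, so that these normals span a small volume.

Section 2 fixes the notation and defines the indices. Section 3 describes the algorithm and its sources. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 lists what remains open.

## 2 Preliminaries

For a positive definite matrix $U$ we write $\|z\|_U=\sqrt{\langle z,Uz\rangle}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Euclidean projection onto a set $S$ is $P_S$, and $\Pi_i$ extracts the $i$-th block of a vector. By concavity,

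$$\log\det(U+U')\le\log\det U+\operatorname{tr}(U^{-1}U'),\qquad U\succ0,\quad U'\succeq0. \tag{2.1}$$

A *method* knows $A,B,b,\nu,\varepsilon$ and may perform arbitrary computations. It learns about $\Omega_i$ only by evaluating $P_{\Omega_i}$ at points of its choice. An *$\varepsilon$-solution* is a point $\bar u=(\bar x,\bar y)\in\Omega$ with

$$\operatorname{gap}(\bar u):=\max_{x\in\mathcal X}\Phi(x,\bar y)-\min_{y\in\mathcal Y}\Phi(\bar x,y)\le\varepsilon .$$

As in [11,12], we use the monotone affine map associated with (1.1):

$$F(u):=Mu+c,\qquad u=\begin{pmatrix}x\\y\end{pmatrix},\quad M=\begin{pmatrix}0&-A^\top\\A&\nu B^\top B\end{pmatrix},\quad c=\begin{pmatrix}0\\-\nu B^\top b\end{pmatrix}.$$

For $u,\bar u\in\Omega$ and $u'=(u+\bar u)/2$, a direct expansion gives $\Phi(x,\bar y)-\Phi(\bar x,y)=2\langle\bar u-u',F(u')\rangle$. Hence

$$\operatorname{gap}(\bar u)\le2\max_{u\in\Omega}\langle\bar u-u,F(u)\rangle. \tag{2.2}$$

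For $\delta>0$ put $F_\delta(u):=F(u)+\delta u$ and $M_\delta:=M+\delta I=Q_\delta+S$, where $Q_\delta$ is symmetric and $S$ is skew-symmetric. Let $T_i$ be the normal cone operator of $\Omega_i$, and let $u_\delta$ be the unique solution of

$$0\in\Pi_iF_\delta(u)+T_i(\Pi_iu),\qquad i=1,\dots,K. \tag{2.3}$$

To block $i$ we attach the two matrices

$$P_i(\delta):=\Pi_iQ_\delta^{-1}\Pi_i^\top,\qquad D_i(\delta):=\Pi_iM_\delta Q_\delta^{-1}M_\delta^\top\Pi_i^\top=\Pi_i\big(Q_\delta+SQ_\delta^{-1}S^\top\big)\Pi_i^\top. \tag{2.4}$$

They describe how far $\Pi_iu$ and $\Pi_iF_\delta(u)$ can move when $u$ moves by one unit in the norm $\|\cdot\|_{Q_\delta}$. Set

$$\mu_{i,r}(\delta):=\sqrt{\lambda_r(P_i(\delta))\,\lambda_r(D_i(\delta))}\quad(1\le r\le n_i),\qquad\mu_{i,n_i+1}(\delta):=0,$$

and define the *index* of the $i$-th set by

$$\kappa_i:=\max\{r:\ \mu_{i,r}(\varepsilon)\ge r\}. \tag{2.5}$$

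We have $\kappa_i\ge1$, because $\langle e,Q_\varepsilon^{-1}e\rangle\langle e,Q_\varepsilon e\rangle\ge1$ for every unit vector $e$. Moreover,

$$Q_\varepsilon=\operatorname{diag}(\varepsilon I,\,C),\qquad Q_\varepsilon+SQ_\varepsilon^{-1}S^\top=\operatorname{diag}\big(\varepsilon I+A^\top C^{-1}A,\ C+AA^\top/\varepsilon\big), \tag{2.6}$$

so (2.5) reduces to (1.2) when $K=2$.

## 3 Algorithm

The algorithm runs in stages. A stage receives $\delta>0$, a radius $R>0$ and a point $u^c$ with $\|u^c-u_\delta\|_{Q_\delta}\le R$, and it halves this bound. The stage makes sense for any monotone matrix $M$ and any maximal monotone operators $T_i$ in (2.3), and we state it in that generality. For (1.1), the resolvent $(I+\tau T_i)^{-1}$ is $P_{\Omega_i}$.

*Parameters.* Put $\chi:=1+\|M\|/\delta$, $\Lambda:=K\chi^2$ and

$$N_i=N_i(\delta):=\min_{1\le r\le n_i+1}\big\{1280K\mu_{i,r}(\delta)+40r\log(4K\chi)\big\}. \tag{3.1}$$

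Let $r_i$ attain the minimum and write $\mu_i:=\mu_{i,r_i}(\delta)$. The step size of block $i$ is

$$\tau_i:=\sqrt{\lambda_{r_i}(P_i(\delta))/\lambda_{r_i}(D_i(\delta))}\quad\text{if }r_i\le n_i,\qquad\tau_i:=1/\delta\quad\text{otherwise}.$$

We work in the coordinates $u(\xi):=u^c+RQ_\delta^{-1/2}\xi$, so that $u_\delta=u(\xi^*)$ with $\|\xi^*\|\le1$. Define

$$E_i:=\tau_i^{-1/2}\Pi_iQ_\delta^{-1/2},\qquad G_i:=-\tau_i^{1/2}\Pi_iM_\delta Q_\delta^{-1/2},\qquad H_i:=E_i^\top G_i+G_i^\top E_i,$$

and $q_i(\xi):=\langle E_i\xi,G_i\xi\rangle=\frac12\langle\xi,H_i\xi\rangle$. The forms $q_i$ may be indefinite, but

$$\sum_{i=1}^Kq_i(\xi)=-\|\xi\|^2. \tag{3.2}$$

*Prediction.* A prediction on block $i$ at a point $\zeta$ computes

$$\tilde u_i:=(I+\tau_iT_i)^{-1}\big(\Pi_iu(\zeta)-\tau_i\Pi_iF_\delta(u(\zeta))\big),\qquad d:=\frac{\Pi_iu(\zeta)-\tilde u_i}{R\sqrt{\tau_i}}, \tag{3.3}$$

and forms the two affine functions

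$$a(\xi):=q_i(\zeta)+\|d\|^2+\big\langle H_i\zeta+(E_i-G_i)^\top d,\ \xi-\zeta\big\rangle,\qquad s(\xi,t):=\Lambda t-a(\xi)+\|d\|^2, \tag{3.4}$$

where $t$ is a scalar. Block $i$ stores functions of the first kind in a list $\mathcal A_i$, and functions of the second kind in a list $\mathcal S_i$. The lists $\mathcal A_i$ define the model

$$f(\xi):=\|\xi\|^2+\sum_{i=1}^K\max_{a\in\mathcal A_i}a(\xi).$$

*Correction.* For $\Sigma\succ0$ let $h(\Sigma):=\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ge0$. The potential of block $i$ at $z=(\xi,t)$ is

$$V_i(z):=\|z\|^2+\frac1{N_i}\min\Big\{h(\Sigma):\ \Sigma\succ0,\ \ \|\nabla s\|_\Sigma\le\sqrt{N_i}\,s(z)\ \text{ for all }s\in\mathcal S_i\Big\}. \tag{3.5}$$

The constraints say that an ellipsoid centered at $z$ lies in all the half-spaces $\{s\ge0\}$. The value is finite exactly when $s(z)>0$ for all $s\in\mathcal S_i$. Since $h$ has compact sublevel sets, the minimum is then attained, and $V_i$ is lower semicontinuous and coercive.

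---

**Algorithm 1** One stage, with input $(\delta,R,u^c)$.

1. For each $i$, predict on block $i$ at $\zeta=0$, and set $\mathcal A_i:=\{a\}$ and $\mathcal S_i:=\emptyset$.
2. For $k=0,1,2,\dots$, as long as $\min f<-1/4$:
   * (Correction) Compute a solution $(\xi^k,t^k)$ of
   $$v_k:=\min\Big\{\sum_iV_i(\xi,t_i):\ \|\xi\|^2+\Lambda\sum_it_i\le0\Big\}. \tag{3.6}$$
   * (Selection) Choose a block $i$ with $\Lambda t_i^k\le q_i(\xi^k)$.
   * (Prediction) Predict on block $i$ at $\xi^k$. Add $a$ to $\mathcal A_i$ and $s$ to $\mathcal S_i$.
3. Let $\hat\xi$ minimize $f$. Choose convex weights $(\theta_a)_{a\in\mathcal A_i}$ for each $i$ such that
   $$\min_\xi\Big\{\|\xi\|^2+\sum_i\sum_{a\in\mathcal A_i}\theta_a\,a(\xi)\Big\}=f(\hat\xi). \tag{3.7}$$
   Return $u^+:=u(\hat\xi)$, and the point $\bar u$ whose $i$-th block is the average of the predictors of block $i$ with these weights.

---

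The selection is possible by (3.2) and the constraint in (3.6). The weights in (3.7) exist because $0\in\partial f(\hat\xi)$.

---

**Algorithm 2** The complete method for (1.1).

1. Let $J\ge0$ be the least integer with $2^J\varepsilon/(12K)\ge\nu\|B\|^2$. Put $\delta_j:=2^{J-j}\varepsilon/(12K)$ and $u^0:=0$.
2. For $j=0,\dots,J$, run Algorithm 1 with input $(\delta_j,4\sqrt{K\delta_j},u^j)$, and set $u^{j+1}:=u^+$.
3. Return the point $\bar u$ of the last stage.

---

*Remark 3.1* Apart from the regularization, (3.3) is one of the two projection steps of [12], with extrapolation parameter $-1$. No inequality couples the step sizes here. Each $\tau_i$ balances the two matrices of its own block, in the manner of the Douglas–Rachford step size of [9]. Activating one block at a time with independent step sizes is also possible in projective splitting [6]. The point of our selection rule is that it controls how often each block is activated.

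*Remark 3.2* Several ingredients are borrowed. The functions $a$ are affine minorants of the Fitzpatrick function [8] of a translate of $T_i$, and the weights $\theta_a$ form an accuracy certificate in the sense of [19]. The potential (3.5) and the proof of Lemma 4.2 adapt the inscribed ellipsoid method [25]. A Euclidean term is added to a volumetric potential in [17], and separate localization sets for separate oracles are used in [7]. That slowly moving iterates produce predictable feedback is the idea behind optimistic methods [22].

## 4 Convergence results

Up to Theorem 4.1 we consider one run of Algorithm 1, with $M$ monotone and every $T_i$ maximal monotone.

The eigenvalues of $P_i(\delta)$ lie in $[1/(\delta\chi),1/\delta]$ and those of $D_i(\delta)$ lie in $[\delta,\delta\chi^2]$. Hence $\chi^{-3/2}\le\delta\tau_i\le1$. Since $E_iE_i^\top=P_i(\delta)/\tau_i$ and $G_iG_i^\top=\tau_iD_i(\delta)$, we obtain

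$$\|E_i\|\le\chi,\qquad\|G_i\|\le\chi. \tag{4.1}$$

Truncating the singular value decompositions also gives

$$E_i=E_i'+E_i'',\quad G_i=G_i'+G_i'',\qquad\operatorname{rank}E_i',\ \operatorname{rank}G_i'\le r_i-1,\qquad\|E_i''\|^2,\ \|G_i''\|^2\le\mu_i. \tag{4.2}$$

**Lemma 4.1** *Let $a\in\mathcal A_i$ have predictor $\tilde u_i$. There is $p\in T_i(\tilde u_i)$ such that, for all $\xi$,*

$$a(\xi)=q_i(\xi)-R^{-2}\big\langle\tilde u_i-\Pi_iu(\xi),\ p+\Pi_iF_\delta(u(\xi))\big\rangle. \tag{4.3}$$

*Consequently $f(\xi^*)\le0$ throughout the stage.*

*Proof* By (3.3), $p:=Rd/\sqrt{\tau_i}-\Pi_iF_\delta(u(\zeta))$ belongs to $T_i(\tilde u_i)$. We have

$$\tilde u_i-\Pi_iu(\xi)=R\sqrt{\tau_i}\,\big(E_i(\zeta-\xi)-d\big),\qquad p+\Pi_iF_\delta(u(\xi))=\frac R{\sqrt{\tau_i}}\big(G_i(\zeta-\xi)+d\big).$$

The right side of (4.3) is therefore

$$q_i(\xi)-q_i(\xi-\zeta)+\langle d,(E_i-G_i)(\xi-\zeta)\rangle+\|d\|^2,$$

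which equals $a(\xi)$. By (2.3) and the monotonicity of $T_i$, the inner product in (4.3) is nonnegative at $\xi^*$. Thus $a(\xi^*)\le q_i(\xi^*)$, and (3.2) gives $f(\xi^*)\le0$. □

**Lemma 4.2** *Let $V$ be the potential (3.5) of a list $\mathcal S$ with parameter $N$, and let $\bar z=(z_1+z_2)/2$.*

(i) *We have $V(\bar z)\le\frac12V(z_1)+\frac12V(z_2)-\frac14\|z_1-z_2\|^2$.*

(ii) *Let $V^+$ be the potential after a nonconstant affine function $s^+$ with $s^+(z_1)\le0$ is added to $\mathcal S$. Then $V(\bar z)\le\frac12V(z_1)+\frac12V^+(z_2)-N^{-1}\log\frac98$.*

(iii) *If $s(z)>0$ for all $s\in\mathcal S$, then*

$$V(z)\le\|z\|^2+\frac1N\log\det(I+\Gamma),\qquad\Gamma:=\sum_{s\in\mathcal S}\frac{\nabla s\,\nabla s^\top}{Ns(z)^2}.$$

*Proof* For (i) and (ii), assume that the right side is finite, and let $\Sigma_1,\Sigma_2$ attain the two minima occurring in it. Write $\Sigma_1=UU^\top$ and $\Sigma_2=U\Theta^2U^\top$, with $\Theta=\operatorname{diag}(\vartheta_l)\succ0$. Put $\bar h:=\frac12h(\Sigma_1)+\frac12h(\Sigma_2)$ and $e:=z_2-z_1$. We use the identity

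$$\|\bar z\|^2=\tfrac12\|z_1\|^2+\tfrac12\|z_2\|^2-\tfrac14\|e\|^2. \tag{4.4}$$

The matrix $\Sigma':=\frac14U(I+\Theta)^2U^\top$ satisfies $\|g\|_{\Sigma'}\le\frac12\|g\|_{\Sigma_1}+\frac12\|g\|_{\Sigma_2}$ for every $g$, so it is admissible for $\mathcal S$ at $\bar z$. Since $\Sigma'\preceq\frac12(\Sigma_1+\Sigma_2)$,

$$h(\Sigma')\le\bar h-\sum_l\log\frac{(1+\vartheta_l)^2}{4\vartheta_l}.$$

Every term of the sum is nonnegative, which proves (i). If some $\vartheta_l\le\frac12$, its term is at least $\log\frac98$, which proves (ii) in that case.

Otherwise $\Sigma_0:=U\Theta U^\top\preceq2\Sigma_2$. Let $\Sigma'':=\Sigma_0+\frac N4ee^\top$. The Cauchy–Schwarz inequality gives $\|g\|_{\Sigma_0}^2\le\|g\|_{\Sigma_1}\|g\|_{\Sigma_2}$. Hence, for $s\in\mathcal S$,

$$\|\nabla s\|^2_{\Sigma''}\le Ns(z_1)s(z_2)+\tfrac N4\big(s(z_2)-s(z_1)\big)^2=Ns(\bar z)^2,$$

so $\Sigma''$ is admissible at $\bar z$. Since $\Sigma_0\preceq\frac12(\Sigma_1+\Sigma_2)$ and $(\det\Sigma_0)^2=\det\Sigma_1\det\Sigma_2$,

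$$h(\Sigma'')\le\bar h+\tfrac N4\|e\|^2-\log\Big(1+\tfrac N4\langle e,\Sigma_0^{-1}e\rangle\Big).$$

For $g=\nabla s^+$ we have $0<\|g\|_{\Sigma_2}\le\sqrt N\,s^+(z_2)\le\sqrt N\langle g,e\rangle$. It follows that

$$N\langle e,\Sigma_0^{-1}e\rangle\ge N\langle g,e\rangle^2/\|g\|^2_{\Sigma_0}\ge\tfrac12 .$$

Together with (4.4), this proves (ii).

For (iii), the matrix $\Sigma=(I+\Gamma)^{-1}$ is admissible at $z$ and satisfies $\operatorname{tr}(\Sigma-I)\le0$. □

The next lemma bounds the volume spanned by a slowly moving sequence. The vectors themselves need not be short.

**Lemma 4.3** *Let $w_0=0$ and let $w_1,\dots,w_p$ be vectors. For every $\alpha>0$,*

$$\log\det\Big(I+\sum_{j=1}^pw_jw_j^\top\Big)\le2\alpha p+\frac1{\alpha^2}\sum_{j=1}^p\|w_j-w_{j-1}\|^2.$$

*Proof* Let $\Delta$ have columns $w_j-w_{j-1}$, and let $Z$ be the $p\times p$ upper triangular matrix of ones. The left side equals $\log\det(I+Z^\top\Delta^\top\Delta Z)$. Put $U:=I+\alpha^2Z^\top Z$. By $I\preceq U$ and (2.1), the left side is at most

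$$\log\det U+\operatorname{tr}\big(\Delta ZU^{-1}Z^\top\Delta^\top\big)\le\log\det U+\alpha^{-2}\|\Delta\|_F^2.$$

The matrix $Z+Z^\top$ is the identity plus the all-ones matrix, so it is positive definite. Therefore $U\preceq(I+\alpha Z)^\top(I+\alpha Z)$, and $\det U\le(1+\alpha)^{2p}$. □

**Lemma 4.4** *Suppose that iteration $k$ of Algorithm 1 is entered, and put $\eta:=1/(4K)$. Then (3.6) has a feasible point $(\xi^\circ,t^\circ)$ such that, for every $i$ and every $s\in\mathcal S_i$ with displacement $d$,*

$$\|(\xi^\circ,t_i^\circ)\|^2\le\tfrac{15}2,\qquad s(\xi^\circ,t_i^\circ)\ge\eta+\|d\|^2. \tag{4.5}$$

*In particular, $v_k$ is finite and attained. With $p_i:=|\mathcal S_i|$ at the start of this iteration,*

$$\sum_i\frac{p_i}{N_i}\le5v_k,\qquad\|\xi^l-\xi^{l'}\|^2\le\frac2K(v_{l'}-v_l)\quad(0\le l\le l'\le k). \tag{4.6}$$

*Proof* Let $\hat\xi$ minimize the current model, so that $f(\hat\xi)<-\frac14$. If $\|\hat\xi-\xi^*\|\le\frac12$, take $\xi^\circ=\hat\xi$. Otherwise take the point $\xi^\circ$ of the segment $[\hat\xi,\xi^*]$ at distance $\frac12$ from $\xi^*$. Along this segment $f$ is nondecreasing and $f-\|\cdot\|^2$ is convex, so $f(\xi^\circ)\le f(\xi^*)-\frac14$. In both cases $\|\xi^\circ\|\le\frac32$ and, by Lemma 4.1, $f(\xi^\circ)\le-\frac14$.

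Define $\Lambda t_i^\circ:=\max_{a\in\mathcal A_i}a(\xi^\circ)+\eta$. Then

$$\|\xi^\circ\|^2+\Lambda\sum_it_i^\circ=f(\xi^\circ)+\tfrac14\le0,$$

and the second inequality of (4.5) follows from (3.4). By (4.1), the function created for block $i$ in step 1 satisfies

$$a(\xi^\circ)\ge\|d\|^2-2\chi\|d\|\|\xi^\circ\|\ge-\tfrac94\chi^2 .$$

Hence $t_i^\circ\ge-9/(4K)$ for all $i$. Since $\sum_it_i^\circ\le0$, we get $|t_i^\circ|\le\frac94$. This gives the first inequality of (4.5).

The constraint of (3.6) is convex and fixed, and the potentials can only increase as the lists grow. Test problem (3.6) of iteration $l$ at the midpoint of the solutions of iterations $l$ and $l'$. Lemma 4.2(i) gives

$$v_l\le\tfrac12(v_l+v_{l'})-\tfrac K4\|\xi^l-\xi^{l'}\|^2,$$

which is the second inequality of (4.6).

Now take $l'=l+1$, and let $i$ be the block selected at iteration $l$. The new function satisfies $s(\xi^l,t_i^l)=\Lambda t_i^l-q_i(\xi^l)\le0$. Applying Lemma 4.2(ii) to block $i$ and Lemma 4.2(i) to the other blocks, we obtain

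$$v_{l+1}-v_l\ge\frac2{N_i}\log\frac98\ge\frac1{5N_i}.$$

Summing over $l<k$ and using $v_0=0$ completes the proof. □

**Theorem 4.1** *Let $M$ be monotone, let each $T_i$ be maximal monotone, and let $\|u^c-u_\delta\|_{Q_\delta}\le R$. Algorithm 1 stops after at most $136KN_i(\delta)$ predictions on block $i$, for every $i$, and*

$$\|u^+-u_\delta\|_{Q_\delta}\le R/2.$$

*If each $T_i$ is the normal cone operator of $\Omega_i$, then also $\bar u\in\Omega$ and $\langle\bar u-u,F_\delta(u)\rangle\le R^2/4$ for all $u\in\Omega$.*

*Proof* Suppose that iteration $k$ is entered, and write $v:=v_k$. We show that $v\le27K$. Lemmas 4.2(iii) and 4.4 give

$$v\le\frac{15}2K+\sum_i\frac1{N_i}\log\det(I+\Gamma_i), \tag{4.7}$$

where $\Gamma_i$ is the matrix of Lemma 4.2(iii) for $\mathcal S_i$ at $(\xi^\circ,t_i^\circ)$.

Fix a block and drop its subscript. Let $\zeta_1,\dots,\zeta_p$ be the points at which it has been selected, in order, and let $d_1,\dots,d_p$ be the displacements. The corresponding functions $s_j$ have gradients $(-g_j,\Lambda)$, where

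$$g_j=H\zeta_j+(E-G)^\top d_j.$$

Let $\sigma_j$ be the value of $s_j$ at the point given by Lemma 4.4. By (4.5),

$$\sigma_j^{-2}\le16K^2,\qquad\|d_j\|^2\sigma_j^{-2}\le K. \tag{4.8}$$

Put $\zeta_0:=\xi^0=0$. Since $V_i(\xi,t_i)\ge\|\xi\|^2$ for every block, and by (4.6),

$$\|\zeta_j\|^2\le\frac vK,\qquad\sum_{j=1}^p\|\zeta_j-\zeta_{j-1}\|^2\le\frac{2v}K. \tag{4.9}$$

With the notation of (4.2), let $\mathcal U$ be the sum of the ranges of $E'^\top$, $G'^\top$, $E''^\top G'$ and $G''^\top E'$. Let $O$ be the orthogonal projector onto $\mathcal U^\perp$. Then $\dim(\mathcal U\times\mathbb R)\le4r$, and

$$\|OH\|=\|O(E''^\top G''+G''^\top E'')\|\le2\mu,\qquad\|O(E-G)^\top\|^2\le4\mu. \tag{4.10}$$

Fischer's determinant inequality, applied to $\mathcal U\times\mathbb R$ and its orthogonal complement, yields

$$\log\det(I+\Gamma)\le4r\log(1+\operatorname{tr}\Gamma)+\log\det\Big(I+\sum_j\frac{Og_jg_j^\top O}{N\sigma_j^2}\Big). \tag{4.11}$$

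*First term of (4.11).* By (4.1), (4.8), (4.9) and $p/N\le5v$,

$$\operatorname{tr}\Gamma\le5v\Big[16K^2\Big(K^2\chi^4+8\chi^4\frac vK\Big)+8K\chi^2\Big].$$

Therefore $1+\operatorname{tr}\Gamma\le(4K\chi)^5(1+v/K)^2$. Since $N\ge40r\log(4K\chi)$,

$$\frac{4r}N\log(1+\operatorname{tr}\Gamma)\le\frac{5\log(4K\chi)+2v/K}{10\log(4K\chi)}\le\frac12+\frac v{6K}. \tag{4.12}$$

*Second term of (4.11).* Put $w_j:=\sqrt{32K^2/N}\,OH\zeta_j$. By (4.8), (4.10) and $N\ge1280K\mu$,

$$\sum_j\frac{Og_jg_j^\top O}{N\sigma_j^2}\preceq\sum_jw_jw_j^\top+\Gamma',\qquad\operatorname{tr}\Gamma'\le\frac{8K\mu p}N\le\frac p{160},$$

where $\Gamma':=\sum_j2O(E-G)^\top d_jd_j^\top(E-G)O/(N\sigma_j^2)$. By (4.9) and (4.10),

$$\sum_j\|w_j-w_{j-1}\|^2\le\frac{256K\mu^2v}N\le\frac{Nv}{6400K}.$$

We apply (2.1) and then Lemma 4.3 with $\alpha=1/40$. The second term of (4.11), divided by $N$, is thus at most

$$\Big(\frac1{160}+\frac1{20}\Big)\frac pN+\frac v{4K}. \tag{4.13}$$

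*Counting.* Sum (4.12) and (4.13) over the blocks, and use (4.6) and (4.7):

$$v\le8K+\Big(\frac16+\frac1{32}+\frac14+\frac14\Big)v\le8K+0.7\,v .$$

Since $v$ is finite, $v\le27K$. By (4.6), $p_i\le135KN_i$ whenever an iteration is entered, so the algorithm stops. Including step 1 and the last iteration, block $i$ is used at most $135KN_i+2\le136KN_i$ times.

*Output.* At termination, strong convexity and Lemma 4.1 give

$$\|\hat\xi-\xi^*\|^2\le f(\xi^*)-f(\hat\xi)\le\tfrac14,$$

which is the bound on $u^+$.

In the case of normal cones, every predictor of block $i$ lies in $\Omega_i$, so $\bar u\in\Omega$. If $u=u(\xi)\in\Omega$, then $\langle\tilde u_i-\Pi_iu,p\rangle\ge0$ in (4.3). Averaging (4.3) with the weights $\theta_a$, and using (3.7) and (3.2), we find

$$-\frac14\le\|\xi\|^2+\sum_i\sum_{a\in\mathcal A_i}\theta_a\,a(\xi)\le-R^{-2}\langle\bar u-u,F_\delta(u)\rangle .$$

This proves the last assertion. □

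**Theorem 4.2** *Let every $\Omega_i$ lie in the unit ball, let $\varepsilon>0$, and put $L:=\log\big(2K(1+\|M\|/\varepsilon)\big)$. Algorithm 2 returns an $\varepsilon$-solution of (1.1). For every $i$, its number of projections onto $\Omega_i$ is at most*

$$136K\sum_{j=0}^JN_i(\delta_j)\le C_0K^3\kappa_iL^2, \tag{4.14}$$

*where $C_0$ is an absolute constant.*

*Proof* We first check that each stage receives a valid input. Every $u\in\Omega$ has $\|u\|^2\le K$, and $Q_{\delta_0}\preceq2\delta_0I$. Hence $\|u^0-u_{\delta_0}\|^2_{Q_{\delta_0}}\le2K\delta_0$.

Let $\delta=\delta_j$, $\delta'=\delta/2$ and $e=u_{\delta'}-u_\delta$. Adding the variational inequalities for $u_\delta$ and $u_{\delta'}$ gives

$$\|e\|^2_{Q_{\delta'}}\le\delta'\langle e,u_\delta\rangle\le\sqrt{K\delta'}\,\|e\|_{Q_{\delta'}}.$$

Since $Q_{\delta'}\preceq Q_\delta$, Theorem 4.1 and induction yield

$$\|u^{j+1}-u_{\delta'}\|_{Q_{\delta'}}\le2\sqrt{K\delta}+\sqrt{K\delta'}\le4\sqrt{K\delta'}.$$

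For the last stage and any $u\in\Omega$, Theorem 4.1 gives

$$\langle\bar u-u,F(u)\rangle\le4K\delta_J+\delta_J\langle u-\bar u,u\rangle\le6K\delta_J=\varepsilon/2.$$

By (2.2), $\bar u$ is an $\varepsilon$-solution. The count on the left of (4.14) also follows from Theorem 4.1.

To bound this count, take $r=\kappa_i+1\le2\kappa_i$ in (3.1). By (2.5), $\mu_{i,r}(\varepsilon)<r$. There are two cases.

* If $\delta\ge\varepsilon$, then (2.4) shows that $P_i(\delta)\preceq P_i(\varepsilon)$, $P_i(\delta)\preceq I/\delta$ and $D_i(\delta)\preceq D_i(\varepsilon)+\delta I$. Hence $\mu_{i,r}(\delta)^2\le r^2+1$.
* If $\delta\le\varepsilon$, then $(\delta/\varepsilon)Q_\varepsilon\preceq Q_\delta\preceq Q_\varepsilon$. Hence $\mu_{i,r}(\delta)\le(\varepsilon/\delta)r$.

Thus $\mu_{i,r}(\delta_j)\le12Kr$ for all $j$. Finally, $J+1=\mathcal O(L)$, and $\log(4K\chi)=\mathcal O(L)$ at every stage. □

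*Remark 4.1* The logarithms do not multiply the classical bounds. For $K=2$, take $r=1$ in (3.1) and sum the resulting geometric series. Algorithm 2 then uses $\mathcal O(\|A\|/\varepsilon+L^2)$ projections onto $\mathcal X$ and $\mathcal O(\|A\|/\varepsilon+\|B\|\sqrt{\nu/\varepsilon}+L^2)$ projections onto $\mathcal Y$.

*Remark 4.2* Repeating Algorithm 1 with fixed $\delta$ solves any inclusion (2.3) with a known strongly monotone affine part and maximal monotone $T_i$, given an initial distance bound. Each halving of this bound uses at most $136KN_i(\delta)$ resolvents of $T_i$. We claim near-optimality only for (1.1).

## 5 Lower bounds

We first construct a random set that meets a given subspace $W$, although no point of the set very close to $W$ can be found quickly. The use of rotation invariance to control adaptive queries follows [2,24].

**Lemma 5.1** *Let $k\ge1$ and $\ell=40k$, and let $W$ and $Z$ be orthogonal $\ell$-dimensional subspaces of a Euclidean space. There is a random nonempty closed convex subset $\mathcal C$ of the unit ball of $W\oplus Z$ with the following property. If a randomized method evaluates $P_{\mathcal C}$ at most $k$ times and returns a point $y$, then with probability greater than $1/2$,*

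$$\mathcal C\cap W\ne\emptyset,\qquad\text{and}\qquad y\notin\mathcal C\ \text{ or }\ \|P_Zy\|>\frac1{100\ell}. \tag{5.1}$$

*Proof* By conditioning on its random choices, we may assume that the method is deterministic. Fix a unit vector $e\in W$ and put $\gamma:=1/(10\sqrt\ell)$. For a subspace $\mathcal V\subset W\oplus Z$, let

$$\mathcal C:=\{y\in\mathcal V:\ \langle e,y\rangle=\gamma,\ \|y\|\le1\}$$

if $\|P_{\mathcal V}e\|\ge\gamma$, and let $\mathcal C:=\{0\}$ otherwise. Let $\mathcal V$ be uniformly distributed among the subspaces of dimension $\ell$ under $\mathbb P_0$, and among those of dimension $\ell+1$ under $\mathbb P_1$. The set in the lemma is the one obtained under $\mathbb P_1$.

In the first case, $\mathcal C$ is a ball of an affine subspace, centered at $\gamma P_{\mathcal V}e/\|P_{\mathcal V}e\|^2$. Hence $P_{\mathcal C}z$ can always be computed from $P_{\mathcal V}z$ and $P_{\mathcal V}e$. It follows that the event

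$$\mathcal E:=\big\{y\in\mathcal V,\ \langle e,y\rangle=\gamma,\ \|P_Zy\|\le1/(100\ell)\big\}$$

is determined by $k'=k+2$ adaptive evaluations of $P_{\mathcal V}$.

*The event $\mathcal E$ is unlikely under $\mathbb P_0$.* Represent $\mathcal V$ as the range of a standard Gaussian $2\ell\times\ell$ matrix. Let $G$ be its $\ell\times\ell$ block belonging to $Z$, and let $g$ be its row belonging to $e$. These are independent. Every $y\in\mathcal V$ with $\langle e,y\rangle=\gamma$ satisfies

$$\gamma\le\|G^{-\top}g\|\,\|P_Zy\|.$$

Given $g$, the ratio $\|g\|/\|G^{-\top}g\|$ is distributed as the distance of one column of $G$ from the span of the others. This distance is the modulus of a standard normal variable. On $\mathcal E$ the ratio is at most $\|g\|/(10\sqrt\ell)$. Therefore

$$\mathbb P_0(\mathcal E)\le\sqrt{2/\pi}\ \frac{\mathbb E\|g\|}{10\sqrt\ell}<0.08 .$$

*The two laws are hard to distinguish.* We work inside $W\oplus Z$. The span of the earlier queries and answers is invariant under $P_{\mathcal V}$, and $P_{\mathcal V}$ is known on it. We may therefore assume that each query is a unit vector orthogonal to this span.

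After $j$ queries, the span almost surely has dimension $2j$ and meets $\mathcal V$ in dimension $j$. Conditionally on the past, the rest of $\mathcal V$ is uniformly distributed in the orthogonal complement of the span. This follows by induction, because its law is invariant under the orthogonal maps that fix the queries and the answers.

Put $l=\ell-j$. The answer to the next query $z$ is $\beta z+\sqrt{\beta(1-\beta)}\,w$. Here $w$ is a uniform unit vector orthogonal to $z$ and to the span, and $w$ is independent of $\beta$. The law of $\beta$ is

$$\mathrm{Beta}\Big(\frac l2,\frac l2\Big)\ \text{ under }\mathbb P_0,\qquad\mathrm{Beta}\Big(\frac{l+1}2,\frac{l-1}2\Big)\ \text{ under }\mathbb P_1.$$

The likelihood ratio of this answer is $c_l\sqrt{\beta/(1-\beta)}$, where $c_l\le1$ by the log-convexity of the gamma function. Its second moment under $\mathbb P_0$ is thus at most $l/(l-2)$. Since $k'+1\le\ell/10$, the likelihood ratio of the whole sequence of answers has second moment at most

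$$\prod_{j=0}^{k'-1}\frac{\ell-j}{\ell-j-2}=\frac{\ell(\ell-1)}{(\ell-k')(\ell-k'-1)}\le\frac{100}{81}.$$

The total variation distance is therefore at most $\frac12\sqrt{19/81}<\frac14$, and $\mathbb P_1(\mathcal E)<0.33$.

*The set meets $W$.* Under $\mathbb P_1$, $\mathcal V\cap W$ is almost surely a line, uniformly distributed in $W$. Let $w$ be a unit vector on it, with a random sign. The density of $\langle e,w\rangle$ is at most $\sqrt{\ell/(2\pi)}$, so $|\langle e,w\rangle|\ge\gamma$ with probability greater than $0.92$. In that case $\gamma w/\langle e,w\rangle\in\mathcal C\cap W$. Hence (5.1) holds with probability greater than $0.92-0.33>\frac12$. □

**Theorem 5.1** *Fix any $A$, $B$, $\nu>0$, $\varepsilon>0$ and block structure, and let $b=0$. Fix $i$ and an integer $k$ with*

$$0\le k\le\frac{\kappa_i}{3000K^2}.$$

*There are sets $\Omega_j$ $(j\ne i)$ and a random set $\Omega_i$, all nonempty, closed, convex and contained in the unit balls, with the following property. Every randomized method that is given the sets $\Omega_j$ $(j\ne i)$ and projects at most $k$ times onto $\Omega_i$ returns an $\varepsilon$-solution of (1.1) with probability less than $1/2$.*

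*Proof* If $k=0$, let $\Omega_i$ be one of three singletons, chosen uniformly. Assume now that $k\ge1$. Put $\ell:=40k$ and $r:=\kappa_i$, so that $n_i\ge r\ge75K^2\ell\ge300\ell$. Write $P_i=P_i(\varepsilon)$ and $D_i=D_i(\varepsilon)$, and let

$$\omega:=\sqrt{\varepsilon\lambda_r(P_i)}\le1 .$$

Below we choose orthogonal $\ell$-dimensional subspaces $W,Z\subset\mathbb R^{n_i}$, with $Z$ contained in the span $\mathcal D$ of the $r$ leading eigenvectors of $D_i$. We then set $\Omega_i:=\omega\,\mathcal C$, with $\mathcal C$ from Lemma 5.1.

Suppose that (5.1) holds and that the output $(\bar x,\bar y)$ lies in $\Omega$. It suffices to show that its gap exceeds $\varepsilon$. The component $z\in Z$ of its $i$-th block satisfies $\|z\|>\omega/(100\ell)$. By (2.5),

$$\langle z,(D_i-\varepsilon I)z\rangle\ge\frac{(\lambda_r(D_i)-\varepsilon)\,\varepsilon\lambda_r(P_i)}{(100\ell)^2}\ge\frac{r^2-1}{(100\ell)^2}\,\varepsilon\ge8\varepsilon. \tag{5.2}$$

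We regard vectors of block $i$ as vectors of $\mathbb R^m$ or $\mathbb R^n$ by padding with zeros.

*Case 1: $\Omega_i$ is a factor of $\mathcal X$.* Let the other factors of $\mathcal X$ be $\{0\}$, and let $Z$ be any $\ell$-dimensional subspace of $\mathcal D$. Let $\widehat Y$ be the product, over the blocks $j$ of $y$, of the subspaces $\Pi_jC^{-1}AZ$. Let the factors of $\mathcal Y$ be the unit balls of these subspaces. Since $\dim\widehat Y\le K\ell$, we can choose $W\subset\mathbb R^{n_i}$ orthogonal to both $Z$ and $A^\top\widehat Y$.

A point $x^*\in\Omega_i\cap W$ has $\min_{y\in\mathcal Y}\Phi(x^*,y)=0$, so the saddle value is nonnegative. By (2.6) and (5.2), $\|Az\|^2_{C^{-1}}\ge8\varepsilon$. The point

$$y:=-\sqrt\varepsilon\,\frac{C^{-1}Az}{\|Az\|_{C^{-1}}}\in\widehat Y$$

satisfies $\nu\|By\|^2+\varepsilon\|y\|^2=\varepsilon$, so $y\in\mathcal Y$. Moreover, $\Phi(\bar x,y)\le-\sqrt8\,\varepsilon+\varepsilon/2<-\varepsilon$. The gap therefore exceeds $\varepsilon$.

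*Case 2: $\Omega_i$ is a factor of $\mathcal Y$.* Let $W$ be an $\ell$-dimensional subspace of the span of the $r$ leading eigenvectors of $P_i=\Pi_iC^{-1}\Pi_i^\top$. Extend $w\in W$ to $\mathcal Lw:=C^{-1}\Pi_i^\top P_i^{-1}w\in\mathbb R^n$. Then $\Pi_i\mathcal Lw=w$, and for $\|w\|\le\omega$,

$$\nu\|B\mathcal Lw\|^2+\varepsilon\|\mathcal Lw\|^2=\langle w,P_i^{-1}w\rangle\le\varepsilon. \tag{5.3}$$

Let $\widehat W$ be the product, over the blocks $j$ of $y$, of the subspaces $\Pi_j\mathcal LW$. For $j\ne i$, let the $j$-th factor of $\mathcal Y$ be the unit ball of $\Pi_j\mathcal LW$. For each block $l$ of $x$, let $A_l$ consist of the corresponding columns of $A$, and let the $l$-th factor of $\mathcal X$ be the unit ball of $(A_l^\top\widehat W)^\perp$. Choose $Z\subset\mathcal D$ such that

$$Z\perp W,\qquad BZ\perp B\widehat W,\qquad A_l^\top Z\perp A_l^\top\widehat W\quad\text{for all }l.$$

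These are at most $(K^2+1)\ell\le r-\ell$ linear conditions, so an $\ell$-dimensional choice exists.

If $w\in\Omega_i\cap W$, then (5.3) shows that $\mathcal Lw\in\mathcal Y$ and that the saddle value is at most $\varepsilon/2$. On the other hand, $\bar y-z\in\widehat W$, so

$$\max_{x\in\mathcal X}\Phi(x,\bar y)\ge\sum_l\|A_l^\top z\|+\frac\nu2\|Bz\|^2\ge\|A^\top z\|+\frac\nu2\|Bz\|^2.$$

By (2.6) and (5.2), $\nu\|Bz\|^2+\|A^\top z\|^2/\varepsilon\ge8\varepsilon$. One of these two terms is at least $4\varepsilon$, so the right side above is at least $2\varepsilon$. The gap is at least $3\varepsilon/2$. □

*Remark 5.1* Suppose that a projection onto $\Omega_i$ costs $\pi_i>0$. By Theorem 5.1, a method that succeeds with probability at least $1/2$ on every instance with the given matrices has worst-case cost at least $\max_i\pi_i\kappa_i/(3000K^2)$. By Theorem 4.2, the cost of Algorithm 2 is within a factor $\mathcal O(K^6L^2)$ of this. The algorithm does not use the prices, so the comparison holds for all prices at once.

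## 6 Conclusion

For problem (1.1) with known matrices and a fixed number of bounded constraint sets, we have determined the worst-case number of projections onto each set, up to a squared logarithm. It is given by the index (2.5), for every pair of matrices and in every dimension. A single deterministic prediction–correction algorithm attains all these numbers together. Within this logarithmic margin there is no trade-off between the sets, and randomization brings no gain.

The results concern oracle complexity. Algorithm 2 uses spectral decompositions of the data and solves (3.6) exactly, and we make no claim about its running time. It would be valuable to find a correction step with the same guarantees and a cost closer to that of [12]. The exact logarithmic factors and the exact dependence on $K$ also remain open.
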